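\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathcal{I}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\renewcommand{\thecondition}{\Alph{condition}}

\begin{document}

\title{Heavy-traffic Delay Optimality in Pull-based Load Balancing Systems: Matching Conditions on the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Join-Below-Threshold policy in the discrete-time model of Zhou, Tan and Shroff, with a fixed number of servers, i.i.d.\ arrivals and services, and a uniformly positive probability of a slot without arrivals. Let $\epsilon$ be the spare capacity and $r$ the threshold. They proved heavy-traffic delay optimality when $K\log(1/\epsilon)\le r=o(1/\epsilon)$ for a large enough $K$, and conjectured that logarithmic growth is necessary. We disprove the conjecture: the policy is optimal \emph{if and only if} $r\to\infty$ and $\epsilon r\to0$. The servers may be heterogeneous, and uniformly integrable second moments suffice. For bounded arrivals and services we obtain two finer results. First, the smallest additive gap between the mean number of tasks and that of the pooled system is of order $\log(1/\epsilon)$, and only logarithmic thresholds attain this order. Second, for identical servers and a convergent arrival law, we compute the exact heavy-traffic limit of the scaled mean for every constant threshold, including Join-Idle-Queue.
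\end{abstract}

\section{Introduction}

A dispatcher receives tasks and must send each of them at once to one of $N$ parallel queues. Under a pull-based policy it does not probe the queues. The servers report when they are short of work. The Join-Below-Threshold (JBT) policy sends arrivals to a random queue with fewer than $r$ tasks, and to a random queue if there is no such queue. The case $r=1$ is Join-Idle-Queue (JIQ) \cite{lu,stolyar}.

Let $\epsilon$ be the total service rate minus the arrival rate. A policy is heavy-traffic delay optimal if, as $\epsilon\downarrow0$, its steady-state mean number of tasks is asymptotic to that of one server with the pooled capacity. Zhou, Tan and Shroff \cite{zts} proved that JBT is optimal if
\[
K\log(1/\epsilon)\le r=o(1/\epsilon)
\]
for a large enough constant $K$, provided that arrivals and services have exponential moments. For identical servers they also proved that JBT is not optimal if $r$ is constant or if $r=\epsilon^{-1-\alpha}$ with $\alpha>0$. They conjectured that logarithmic growth is necessary \cite[Section 6]{zts}.

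This leaves the question: \emph{exactly which thresholds are optimal, and how much delay does a given threshold cost?} Our contributions, all in the model of Section~\ref{sec:model}, are the following.
\begin{itemize}
\item JBT is heavy-traffic delay optimal if and only if $r\to\infty$ and $\epsilon r\to0$ (Theorem~\ref{thm:iff}). The threshold may diverge arbitrarily slowly, so the conjecture is false. Both directions allow heterogeneous servers and need only uniformly integrable second moments (Theorem~\ref{thm:general}).
\item For bounded arrivals and services, the additive gap to the pooled system is bounded above and below by expressions of the form $\min\{r,1/\epsilon\}+e^{-\theta r}/\epsilon$, uniformly in $r$ (Theorem~\ref{thm:gap}). The two exponents are explicit and coincide for $N=2$. For every $N\ge2$, the best gap is of order $\log(1/\epsilon)$ and requires a logarithmic threshold.
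\item For bounded arrivals and services, a convergent arrival law and constant $r$, we find the exact heavy-traffic limit of a weighted mean queue length (Theorem~\ref{thm:exact}). For identical servers this gives the mean delay, which was previously placed strictly between the optimum and random routing. We also show, for bounded arrivals and services, that JBT has the limit of random routing whenever $\epsilon r\to\infty$.
\end{itemize}

\subsection{Related Work}

Resource pooling by dynamic routing goes back to the analysis of Join-Shortest-Queue (JSQ) by Foschini and Salz \cite{fs}. Eryilmaz and Srikant \cite{es} developed the steady-state drift method used here. That method reduces optimality to the vanishing of a product of queue length and unused service; see also \cite{flex}. Hurtado-Lange, Varma and Maguluri \cite{hvm} obtained logarithmic additive error bounds for JSQ. A pull-based policy with an adaptive threshold was proved optimal in \cite{design}.

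The closest work is \cite{zts}, which was motivated by a conjecture of Kelly and Laws \cite{kl} on logarithmic thresholds for two exponential servers. The two-dimensional Brownian picture of threshold routing in \cite{kl} is a precursor of our result for constant thresholds. We work directly in steady state, with any $N$, and use no diffusion limit. Logarithmic thresholds also occur in the asymmetric routing rule of Teh and Ward \cite{tw} and the scheduling rule of Bell and Williams \cite{bw}. Those rules drive one queue towards its threshold, so it has many opportunities to empty. The default routing of JBT is balanced, and we exploit this difference.

In many-server regimes, Gupta and Walton \cite{gw} and You \cite{you} study JIQ and related priority rules with Poisson arrivals and identical exponential servers. In particular, \cite{you} treats diverging thresholds below which a shortest queue is chosen, and uses estimates weighted by idleness. Those results concern $N\to\infty$, whereas $N$ is fixed here.

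Several of our tools are classical. The induction in Claim~\ref{cl:corner} follows the idea of the boundary property of Reiman and Williams \cite{rw}. Choosing a quadratic form to cancel boundary terms is familiar from, for example, \cite{ms}. The lower bounds use a Hopf-type barrier and the Cram\'er--Lundberg change of measure.

\subsection{Notations}

Let $\NN=\{1,\dots,N\}$ and $x_+=\max\{x,0\}$. For a vector $v$, let $v_\Sigma=\sum_n v_n$. The unit vectors are $e_n$, and $\one_I=\sum_{n\in I}e_n$, $\one=\one_\NN$. We write $\ind(\cdot)$ for an indicator and $\E[X;D]=\E[X\ind(D)]$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they do not depend on $\epsilon$, on $r$, or on the scale $\ell$ used below. All estimates are for $0<\epsilon\le\epsilon_0$, with $\epsilon_0$ small and independent of $r$.

\section{System Model and Preliminaries}\label{sec:model}

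\subsection{System model}

Time is slotted, and there are $N\ge2$ servers, each with an unlimited FIFO queue.

\subsubsection{Arrival and Service}

In slot $t$ a batch of $A(t)$ tasks arrives and server $n$ offers $S_n(t)$ units of service. These are mutually independent i.i.d.\ sequences of nonnegative integers. The law of $S_n$ is fixed, with mean $\mu_n>0$ and variance $\nu_n^2$. The law of $A=A^{(\epsilon)}$ has mean $\lambda=\mu_\Sigma-\epsilon$ and variance $\sigma_\epsilon^2\to\sigma^2$. As in the proof of \cite[Theorem 1]{zts}, we assume $\inf_\epsilon\PP(A^{(\epsilon)}=0)>0$. Put
\[
p_n=\frac{\mu_n}{\mu_\Sigma},\qquad \zeta=\sigma^2+\sum_n\nu_n^2,\qquad \zeta_\epsilon=\E(A-S_\Sigma)^2\to\zeta .
\]
In Section~\ref{sec:main} we assume \emph{finite support}: $A\le b$ and $S_n\le b$ for a fixed integer $b$. Section~\ref{sec:general} relaxes this.

\subsubsection{Queue Dynamics}

The batch joins one queue $J(t)$. With $\xi(t)=A(t)e_{J(t)}-S(t)$,
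\[
Q(t+1)=Q(t)+\xi(t)+U(t),\qquad U_n(t)=(-Q_n(t)-\xi_n(t))_+ .
\]
Here $U$ is the unused service. The total number of tasks is $T=Q_\Sigma$. The variable $V=A+S_\Sigma$ is independent of the current state and bounds $\|\xi\|_1$, $\|\xi+U\|_1$ and $U_\Sigma$.

\subsection{Preliminaries}

\begin{definition}
Let $r\ge1$ be an integer and $M=\{n:Q_n<r\}$. Under JBT, the conditional law $\pi=\pi(Q)$ of $J$ is $p$ if $M=\emptyset$, and otherwise
\[
\pi_n=\frac{p_n\ind(n\in M)}{\sum_{k\in M}p_k}.
\]
Given $Q$, the choice is independent of the past and of the current arrivals and services.
\end{definition}

This is the rule analyzed in \cite{zts}, where $M$ is the content of the dispatcher's memory. Define the events
\[
B=\{M\ne\emptyset\},\qquad H=\{M\ne\emptyset,\ M\neq\NN\}.
\]
Outside $H$ we have $\pi=p$, which we call random routing. From now on $Q$ is stationary, and a superscript $+$ denotes the value in the next slot.

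\begin{definition}
JBT with thresholds $r=r^{(\epsilon)}$ is heavy-traffic delay optimal if $\limsup_{\epsilon\downarrow0}\epsilon\E T\le\zeta/2$.
\end{definition}

The loss relative to the pooled system is measured by
\[
\Phi=\E[TU_\Sigma].
\]

\begin{lemma}\label{lem:basic}
For every $r$ there is a unique stationary distribution, and the following hold.
\begin{enumerate}[(a)]
\item $\E T\le C/\epsilon$ and $\E U_\Sigma=\epsilon$. With finite support, $\E T^3\le C/\epsilon^3$.
\item $\E[(Q_n-r)_+;B]\le C$ for every $n$. Hence $\E[(T-Nr)_+;B]\le C$.
\item $0\le\Phi\le C$ and $|\epsilon\E T-\zeta_\epsilon/2-\Phi|\le2\omega$, where $\omega=\E[VU_\Sigma]\to0$ uniformly in $r$. With finite support, $\omega\le C\epsilon$.
\end{enumerate}
In particular, JBT is heavy-traffic delay optimal if and only if $\Phi\to0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\section{Main Results}\label{sec:main}

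\subsection{Necessary and sufficient condition}

\begin{theorem}\label{thm:iff}
Assume finite support. JBT is heavy-traffic delay optimal if and only if
\begin{equation}\label{eq:iff}
r^{(\epsilon)}\to\infty\quad\text{and}\quad\epsilon r^{(\epsilon)}\to0\qquad\text{as }\epsilon\downarrow0 .
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf12}.
\end{proof}

For example, $r=\lceil\log\log(1/\epsilon)\rceil$ is optimal, contrary to the conjecture in \cite{zts}.

The theorem follows from a two-sided estimate of $\Phi$. For a nonempty proper subset $I$ of $\NN$, let $\theta_I$ be the positive root of
\[
\E\exp\Big(\theta\Big(\sum_{n\in I}S_n-A\Big)\Big)=1 .
\]
The variable $\sum_{n\in I}S_n-A$ is bounded, has mean at most $-\min_n\mu_n/2$, and is at least $1$ with probability at least $c$. So the root exists and is unique. It may depend on $\epsilon$, but $c\le\theta_I\le C$. Put
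\[
\underline\theta=\min_k\theta_{\NN\setminus\{k\}},\qquad \overline\theta=\min_n\theta_{\{n\}} .
\]
Then $\underline\theta\le\overline\theta$, with equality when $N=2$.

\begin{proposition}\label{prop:phi}
Assume finite support. For all $r\ge1$,
\[
c\big(\min\{\epsilon r,1\}+e^{-\overline\theta r}\big)-\epsilon\ \le\ \Phi\ \le\ C\big(\min\{\epsilon r,1\}+e^{-\underline\theta r}\big).
\]
\end{proposition}
\begin{proof}
See Section~\ref{sec:pfprop}.
\end{proof}

The intuition for the upper bound is as follows. While one queue is long, the chance that another falls from $r$ to zero is exponentially small in $r$. In \cite{zts} this small factor is multiplied by a moment bound of order $1/\epsilon$, which forces $r$ to be logarithmic. But such a fall takes place inside the event $B$. By Lemma~\ref{lem:basic}(b), the mean backlog above the threshold on that event is bounded. We keep this weight by using the product of the backlog and an exponential Lyapunov function.

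\subsection{Optimal order of the threshold}

Thresholds satisfying \eqref{eq:iff} can be compared through the additive gap
\[
G(\epsilon,r)=\E T-\frac{\zeta_\epsilon}{2\epsilon}.
\]
With finite support, the pooled queue has mean $\zeta_\epsilon/(2\epsilon)+O(1)$; this is Lemma~\ref{lem:basic}(c) for a single queue, where $\Phi=O(\epsilon)$.

\begin{theorem}\label{thm:gap}
Assume finite support. For all $\epsilon\le\epsilon_0$ and $r\ge1$,
\[
c\Big(\min\Big\{r,\frac1\epsilon\Big\}+\frac{e^{-\overline\theta r}}{\epsilon}\Big)\le G(\epsilon,r)\le C\Big(\min\Big\{r,\frac1\epsilon\Big\}+\frac{e^{-\underline\theta r}}{\epsilon}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:log}
Assume finite support and put $L=\log(1/\epsilon)$.
\begin{enumerate}
\item $\inf_rG(\epsilon,r)=\Theta(L)$, and $G(\epsilon,r^{(\epsilon)})=O(L)$ implies $r^{(\epsilon)}=\Theta(L)$.
\item If $N=2$, then $G(\epsilon,r^{(\epsilon)})=O(L)$ if and only if $r^{(\epsilon)}=O(L)$ and $\overline\theta r^{(\epsilon)}\ge L-\log L-O(1)$.
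\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{sec:pf12} for both statements.
\end{proof}

Thus the logarithmic scale proposed by Kelly and Laws is the right one for minimizing the additive gap, although first-order optimality does not require it.

\subsection{Exact limits for suboptimal thresholds}

The limiting covariance matrix of $\xi$ under random routing is
\[
\Gamma^0=(\sigma^2+\mu_\Sigma^2)\diag(p_n)-\mu\mu^\top+\diag(\nu_n^2).
\]
Put $\zeta_{\rm rand}=\sum_n\Gamma^0_{nn}/p_n$. Applying the single-server limit to each queue shows that $\epsilon\E T\to\zeta_{\rm rand}/2$ under random routing.

Now fix $r$ and suppose that $A^{(\epsilon)}$ converges in law to $A^{(0)}$. When all other queues are long, queue $n$ behaves in the limit like the chain
\begin{equation}\label{eq:chain}
Y^+=(Y+\chi A^{(0)}-S_n)_+ ,
\end{equation}
where $\chi=1$ if $Y<r$, and otherwise $\chi$ is an independent Bernoulli$(p_n)$ variable. State $0$ is recurrent (see Section~\ref{sec:pf3}). Consider one cycle, from $0$ until the next visit to $0$. Let $\tau_n$ be the expected number of slots in the cycle that start with $Y<r$, and let $\beta_n$ be the expected unused service in the cycle. Define
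\begin{equation}\label{eq:kappa}
\kappa_n=\frac{\mu_\Sigma\tau_n}{\mu_\Sigma\tau_n+\beta_n}\in(0,1),\qquad \bar\kappa=\sum_np_n\kappa_n .
\end{equation}

\begin{theorem}\label{thm:exact}
Assume finite support.
\begin{enumerate}
\item If $r$ is constant and $A^{(\epsilon)}$ converges in law, then
\[
\lim_{\epsilon\downarrow0}\epsilon\sum_n\kappa_n\E Q_n=\frac12\Big(\kappa^\top\Gamma^0\kappa+(1-\bar\kappa)\sum_n\frac{\kappa_n\Gamma^0_{nn}}{p_n}\Big).
\]
If moreover the servers are identical, then $\kappa_n=\bar\kappa$ for all $n$, and
\begin{equation}\label{eq:convex}
\lim_{\epsilon\downarrow0}\epsilon\E T=\bar\kappa\,\frac\zeta2+(1-\bar\kappa)\frac{\zeta_{\rm rand}}2 .
\end{equation}
\item If $\epsilon r^{(\epsilon)}\to\infty$, then $\epsilon\E T\to\zeta_{\rm rand}/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf3}.
\end{proof}

\begin{remark}
Let all services be Bernoulli with the same mean $s$. For JIQ we have $\tau_n=1$ and $\beta_n=s\PP(A^{(0)}=0)$, so
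\[
\bar\kappa=\frac{N}{N+\PP(A^{(0)}=0)} .
\]
If the arrivals are also Bernoulli and $Ns<1$, then \eqref{eq:chain} is a birth--death chain. Its invariant weights on $0\le y<r$ are $\varrho^y$, where $\varrho=N(1-s)/(1-Ns)$. This gives $1-\bar\kappa=(N-1)/(N\varrho^r-1)$ for every $r$. As $s\downarrow0$, the ratio of \eqref{eq:convex} to the optimum $\zeta/2$ tends to
\[
1+\frac{(N-1)^2}{N^{r+1}-1},
\]
which is $2N/(N+1)$ for JIQ.
\end{remark}

\section{Generalizations}\label{sec:general}

The characterization \eqref{eq:iff} needs neither finite support nor the exponential moments assumed in \cite[Section 4]{zts}.

\begin{condition}\label{cond}
Each $S_n$ has finite variance, and the family $\{(A^{(\epsilon)})^2\}_\epsilon$ is uniformly integrable.
\end{condition}

\begin{theorem}\label{thm:general}
In the model of Section~\ref{sec:model}, replace finite support by Condition~\ref{cond}. Then JBT is heavy-traffic delay optimal if and only if \eqref{eq:iff} holds.
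\end{theorem}
\begin{proof}
See Section~\ref{sec:pf4}.
\end{proof}

Necessity uses the same test functions as before. Sufficiency needs a different argument, because one large service can now empty a queue that is above the threshold. We control such jumps by a weighted estimate of the probability that a queue is below level $\ell$, valid for all $\ell\ge1$.

\section{Proofs}

Lemma~\ref{lem:basic} and the two lemmas below are proved under Condition~\ref{cond}, except for the assertions that mention finite support.

We repeatedly use the fact that $\E[F(Q^+)-F(Q)]=0$ whenever this difference is integrable. To see it, truncate $F$ at $\pm K$ and apply dominated convergence. Define
\[
u=\E[U\mid Q],\qquad d=\lambda(\pi-p)+u,
\]
so that $d$ is bounded and $\E[Q^+-Q\mid Q]=d-\epsilon p$.

Call a slot \emph{draining} if $A=0$ and $1\le S_n\le b$ for all $n$. This has probability at least $c$. Without finite support, we fix $b$ large enough for this to be true.

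\begin{lemma}\label{lem:small}
For all $n$, real $\ell\ge1$ and integers $K\ge0$:
\begin{enumerate}[(a)]
\item $\PP(T\le\ell)\le C\epsilon\ell$ and $\PP(Q_n\le\ell)\le C\ell(\epsilon+\PP(B))$.
\item $\E[T^m;Q_n\le K]\le C_K\E[(1+T)^mU_\Sigma]$ for $m=0,1,2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:test}
\begin{enumerate}[(a)]
\item Let $I\subseteq\NN$ with $|I|\ge2$, let $\ell\ge1$, and put $T_I=\one_I\cdot Q$ and $D=\{T_I<\ell\}$. Then
\[
\E[\one_I\cdot d;D]\le\frac C\ell\E[T_I\|d\|_1;D]+C\epsilon\PP(D)+\frac C\ell\big(\PP(H\cap D)+\mathcal E\big),
\]
where $\mathcal E\to0$ as $\epsilon\to0$ and $\ell\to\infty$, uniformly in $r$. With finite support one may take $\mathcal E=\epsilon+\PP(D)/\ell$.
\item For every $n$, \ $\E[T;Q_n<r]+\Phi+\epsilon r\ge c$.
\end{enumerate}
\end{lemma}

The proofs are in Appendices~\ref{app:small} and~\ref{app:test}. We record one consequence. Take $I=\NN$ and $1\le\ell\le r$ in Lemma~\ref{lem:test}(a). On $D$ all queues are below $r$, so $H\cap D=\emptyset$ and $d=u$. Also $\epsilon=\E u_\Sigma\le\E[u_\Sigma;D]+\Phi/\ell$, and $\PP(D)\le C\epsilon\ell$. Hence, for a constant $C_0$,
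\begin{equation}\label{eq:cube}
\epsilon\ell\le C_0\big(\Phi+(\epsilon\ell)^2+\mathcal E\big),\qquad1\le\ell\le r .
\end{equation}
With finite support, $\mathcal E\le C\epsilon$ here.

\subsection{Proof of Theorems \ref{thm:iff} and \ref{thm:gap} and Corollary \ref{cor:log}}\label{sec:pf12}

Since $c\le\underline\theta\le\overline\theta\le C$, Proposition~\ref{prop:phi} shows that $\Phi\to0$ if and only if \eqref{eq:iff} holds. With Lemma~\ref{lem:basic}, this proves Theorem~\ref{thm:iff}.

Lemma~\ref{lem:basic}(c) also gives $|G-\Phi/\epsilon|\le C$. So Proposition~\ref{prop:phi} yields Theorem~\ref{thm:gap} up to additive constants. Considering the cases $\overline\theta r\le L/2$ and $\overline\theta r>L/2$ shows that
\[
\min\{r,1/\epsilon\}+e^{-\overline\theta r}/\epsilon\ge cL\qquad\text{for every }r .
\]
The additive constants are therefore absorbed when $\epsilon_0$ is small, and $G\ge cL$.

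The choice $r=\lceil L/\underline\theta\rceil$ gives $G\le CL$. If $G=O(L)$, the lower bound forces $r=O(L)$ and $e^{-\overline\theta r}=O(\epsilon L)$. The latter says that $\overline\theta r\ge L-\log L-O(1)$. For $N=2$ these conditions are also sufficient, because $\underline\theta=\overline\theta$. \qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{sec:pf3}

\emph{Part 1.} In this part constants may depend on $r$. The zero drift of $T^3$ gives
\[
0=3\E[T^2(U_\Sigma-\epsilon)]+O(1+\E T),
\]
so $\E[T^2U_\Sigma]\le C/\epsilon$. Lemmas~\ref{lem:basic} and~\ref{lem:small}(b) then give
\begin{equation}\label{eq:face}
\E[T^m;Q_n\le K]\le C_K\epsilon^{1-m},\qquad m=0,1,2 .
\end{equation}
Let $B^*=\{\min_nQ_n<r+b\}$. Then $H\subseteq B\subseteq B^*$, $\PP(B^*)\le C\epsilon$, and $d=0$ outside $B^*$. By Lemma~\ref{lem:small}(a), $\PP(Q_n\le\ell)\le C\epsilon\ell$ for all $\ell\ge1$.

We first show that two queues are rarely short together.

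\begin{claim}\label{cl:corner}
For $n\ne k$ and fixed $K$, \ $\E[T;Q_n\le K,Q_k\le K]\to0$.
\end{claim}
\begin{proof}
By Cauchy--Schwarz and \eqref{eq:face} with $m=2$, it suffices to prove that
\begin{equation}\label{eq:corner}
\PP(T_I\le K)=o(\epsilon)\qquad\text{for all }K\text{ and all }|I|\ge2 .
\end{equation}
We use downward induction on $|I|$. Considering $K$ consecutive draining slots gives $\PP(T_I\le K)\le C_K\PP(T_I=0)$, so we need only treat $K=0$ for the set $I$.

Every sequence $\epsilon\downarrow0$ has a subsequence along which all the limits
\[
m_j=\lim\epsilon^{-1}\PP(B^*,T_I=j),\qquad j\ge0,
\]
exist. They satisfy $\sum_jm_j\le C$. Since $\{T_I=0\}\subseteq B^*$, we must show that $m_0=0$.

Fix $\ell$. The event $\{T_I<\ell,\ M\not\subseteq I\}$ is empty if $I=\NN$. Otherwise it has probability $o(\epsilon)$, by the induction hypothesis for the sets $I\cup\{k\}$, $k\notin I$. When $M\subseteq I$ we have $\one_I\cdot\pi\ge\one_I\cdot p$, and so
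\[
\one_I\cdot d\ge\one_I\cdot u\ge c\,\ind(T_I=0).
\]
Apply Lemma~\ref{lem:test}(a), using $\PP(D)\le C\epsilon\ell$ and $\PP(H)\le C\epsilon$. Dividing by $\epsilon$ and passing to the limit gives
\[
m_0\le\frac C\ell\Big(1+\sum_{j<\ell}jm_j\Big).
\]
Since $(m_j)$ is summable, the right side tends to zero as $\ell\to\infty$.
\end{proof}

Next consider the chain \eqref{eq:chain}, with kernel $P_n$. Until it enters $[0,r+b)$ it is a nonnegative integer-valued martingale that decreases with probability at least $c$ at each step. By martingale convergence it enters that set almost surely. From there it reaches $0$ within $r+b$ steps with probability at least $c$. Thus $0$ is reached almost surely from every state.

Let $\eta_n(y)$ be the expected number of visits to $y$ in a cycle. This is an invariant measure, finite at each point, so $\tau_n$ and $\beta_n$ are finite and positive. Every invariant measure $m$ that is finite at each point is a multiple of $\eta_n$. Indeed, iterating $m=mP_n$ gives $m\ge m(0)\eta_n$. The difference is invariant and vanishes at $0$, so it vanishes at every state that leads to $0$.

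Put $Z=\kappa\cdot Q$ and $a_n=\lambda\ind(Q_n<r)$.

\begin{claim}\label{cl:ratio}
For each $n$, \ $\E[Z(\kappa_n(u_n+a_n)-a_n)]\to0$.
\end{claim}
\begin{proof}
Let $m_\epsilon(y)=\E[Z;Q_n=y]$, which is bounded for each $y$ by \eqref{eq:face}. By stationarity, $|Z^+-Z|\le C$ and \eqref{eq:face},
\[
m_\epsilon(y)=\E[Z;Q_n^+=y]+O(\epsilon).
\]
The event $Q_n^+=y$ requires $Q_n\le y+b$. If no other queue is below $r$, queue $n$ follows \eqref{eq:chain} with $A^{(\epsilon)}$ in place of $A^{(0)}$. Claim~\ref{cl:corner} disposes of the remaining states, so
\[
m_\epsilon(y)=\sum_{x\le y+b}m_\epsilon(x)P_n(x,y)+o(1).
\]
Every pointwise subsequential limit of $m_\epsilon$ is therefore $\gamma\eta_n$ for some $\gamma\ge0$. Along that subsequence, $\E[Za_n]\to\gamma\mu_\Sigma\tau_n$. Since $u_n=0$ for $Q_n\ge b$, Claim~\ref{cl:corner} also gives $\E[Zu_n]\to\gamma\beta_n$. Now use \eqref{eq:kappa}.
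\end{proof}

Define the symmetric matrix $\Lambda=(1-\bar\kappa)\diag(\kappa_n/p_n)+\kappa\kappa^\top$. It satisfies
\begin{equation}\label{eq:Lambda}
\Lambda p=\kappa,\qquad\Lambda(e_n-\kappa_np)=(1-\bar\kappa)\frac{\kappa_n}{p_n}e_n .
\end{equation}
Since $\PP(B)+\E U_\Sigma\le C\epsilon$, the second moment matrix of $Q^+-Q$ tends to $\Gamma^0$. The zero drift of $Q^\top\Lambda Q$ thus gives
\[
2\epsilon\E Z=\tr(\Lambda\Gamma^0)+2\E[Q^\top\Lambda d]+o(1).
\]
When $|M|\le1$,
\[
d=\sum_n\big(u_ne_n+a_n(e_n-p)\big)=\sum_n(u_n+a_n)(e_n-\kappa_np)+\sum_n\big(\kappa_n(u_n+a_n)-a_n\big)p .
\]
Using this expression on $\{|M|\ge2\}$ as well changes $\E[Q^\top\Lambda d]$ by $o(1)$, by Claim~\ref{cl:corner}. By \eqref{eq:Lambda}, the first sum on the right contributes multiples of $\E[Q_n(u_n+a_n)]\le C\PP(B^*)\to0$. The second sum contributes the terms in Claim~\ref{cl:ratio}. Hence $2\epsilon\E Z\to\tr(\Lambda\Gamma^0)$, which is the first formula. For identical servers, divide by $\bar\kappa$ and use $\one^\top\Gamma^0\one=\zeta$ to obtain \eqref{eq:convex}.

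\emph{Part 2.} Constants are again independent of $r$. Let $W=\sum_nQ_n^2/p_n$, and let $\phi$ have derivative $\phi'(w)=(1-w/r^2)_+$. If $\phi'(W)>0$, all queues are below $r$ and $\pi=p$. Since $(Q_n^+)^2=(Q_n+\xi_n)^2-U_n^2$, in such states
\[
\E[W^+-W\mid Q]=-2\epsilon T+\zeta_{\rm rand}+o(1)+O(u_\Sigma),
\]
where the $o(1)$ term does not depend on the state. Moreover, $\phi'$ is $r^{-2}$-Lipschitz, $(W^+-W)^2\le C(1+T^2)$, and $1-\phi'(W)\le CT^2/r^2$. The zero drift of $\phi(W)$ therefore gives
\[
|2\epsilon\E T-\zeta_{\rm rand}|\le o(1)+\frac{C}{r^2}\E[1+T^2+\epsilon T^3]\le o(1)+\frac C{(\epsilon r)^2}.
\]
The right side tends to zero. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{sec:pf4}

\emph{Necessity.} Suppose that $\epsilon r\ge\delta>0$ along a sequence. We may assume $\delta\le1/(2C_0)$. Then \eqref{eq:cube} with $\ell=\delta/\epsilon$ gives $\liminf\Phi\ge\delta/(2C_0)$ along that sequence.

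Suppose instead that $r$ is constant along a sequence. Lemmas~\ref{lem:test}(b) and~\ref{lem:small}(b) give $c\le C_r(\Phi+\epsilon)$. If \eqref{eq:iff} fails, one of these two cases occurs, and so $\Phi\not\to0$.

\emph{Sufficiency.} Assume \eqref{eq:iff}. Lemmas~\ref{lem:basic}(b) and~\ref{lem:small}(a) give
\begin{equation}\label{eq:PB}
\PP(B)\le\PP(T\le(N+1)r)+\frac{\E[(T-Nr)_+;B]}{r}\le C\Big(\epsilon r+\frac1r\Big)\to0 .
\end{equation}
Fix $\delta\in(0,1)$ and define the weight
\[
h(z)=\int_0^z\min\{1,(\epsilon v/\delta-1)_+\}\,dv .
\]
Then $0\le h'\le1$, $h'$ is $(\epsilon/\delta)$-Lipschitz, and $z-2\delta/\epsilon\le h(z)\le(z-\delta/\epsilon)_+$. Write $h$ for $h(T)$, and take $\epsilon$ so small that $\delta/\epsilon\ge Nr$ and $r\ge2$. Then $\E[h;B]\le C$, and $h>0$ implies $M\ne\NN$. Since
\[
\Phi\le2\delta+\sum_n\E[hU_n]
\]
and $\delta$ is arbitrary, it suffices to prove $\E[hU_n]\to0$ for each $n$.

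For $\ell\ge1$, let $g=g_\ell$ be the convex function on $\mathbb R$ determined by
\begin{equation}\label{eq:g}
g(\ell)=0,\qquad g'(z)=-\min\Big\{1,\frac{(\ell-z)_+}{\ell+1}\Big\}.
\end{equation}
Its second derivative is $1/(\ell+1)$ on $(-1,\ell)$ and zero elsewhere. For $z\ge0$, the remainder $R(z,v)=g(z+v)-g(z)-g'(z)v$ therefore satisfies
\begin{equation}\label{eq:R}
\frac{\ind(z\le\ell,\ v\le-1)}{2(\ell+1)}\le R(z,v)\le\frac{v^2}{2(\ell+1)} .
\end{equation}
Write $\Delta g=g(Q_n^+)-g(Q_n)$ and $R=R(Q_n,\xi_n)$. Since $1/2\le|g'|\le1$ on $(-\infty,0]$,
\begin{equation}\label{eq:dg}
g'(Q_n)\xi_n+R-U_n\le\Delta g\le g'(Q_n)\xi_n+R-U_n/2 .
\end{equation}
We have $0\le g(Q_n)\le\ell$, $|h(T^+)-h(T)|\le V$, and
\[
|\E[h(T^+)-h(T)\mid Q]|\le\epsilon+u_\Sigma+C\epsilon/\delta .
\]
So the zero drift of the product $h(T)g(Q_n)$ gives
\begin{equation}\label{eq:prod}
|\E[h\Delta g]|\le C_\delta\epsilon\ell+\E\big[V^2;\min\{Q_n,Q_n^+\}<\ell\big].
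\end{equation}
We apply this twice.

First let $1\le\ell\le1/\epsilon$, so that the right side of \eqref{eq:prod} is at most $C_\delta$. Note that $\E[\xi_n\mid Q]\le\lambda\ind(B)$ and $\PP(\xi_n\le-1\mid Q)\ge c$. The lower bounds in \eqref{eq:R} and \eqref{eq:dg} give
\[
\frac c\ell\E[h;Q_n\le\ell]\le C_\delta+\lambda\E[h;B]+\Phi .
\]
For $\ell>1/\epsilon$ we simply use $\E h\le C/\epsilon$. Thus
\begin{equation}\label{eq:wsb}
\E[h;Q_n\le\ell]\le C_\delta\ell\qquad\text{for all }\ell\ge1 .
\end{equation}

Now let $\ell=r/2$. The right side of \eqref{eq:prod} tends to zero, by \eqref{eq:PB} and the uniform integrability of $V^2$. If $hg'(Q_n)\ne0$, then $n\in M\ne\NN$. In that case $\lambda\pi_n\ge\lambda p_n/(1-\min_kp_k)\ge\mu_n$, because $\epsilon\le\min_k\mu_k$. So $\E[hg'(Q_n)\xi_n]\le0$, and \eqref{eq:dg} gives
\[
\tfrac12\E[hU_n]\le\E[hR]+o(1).
\]
On $\{Q_n<r\}$ we have $R\le V^2/r$. On $\{Q_n\ge r\}$ we have
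\[
R=g(Q_n+\xi_n)\le(r/2-Q_n+S_n)_+\le S_n\ind(Q_n\le2S_n).
\]
Since $S_n$ is independent of $Q$, \eqref{eq:wsb} yields
\[
\E[hR]\le\frac Cr\E[h;B]+C_\delta\E[S_n^2;2S_n\ge r]\to0 .
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:phi}}\label{sec:pfprop}

\emph{Upper bound.} Put $y_0=2Nb$. Since $\Phi\le C$ and $\underline\theta\le C$, it suffices to prove $\Phi\le C(\epsilon r+e^{-\underline\theta r})$ for $r\ge y_0$. Fix $k$, let $\theta=\theta_{\NN\setminus\{k\}}$, and define
\[
X=(Q_k-r-b)_+,\qquad Y=\sum_{n\ne k}(r+b-Q_n)_+,\qquad\psi(y)=(e^{\theta y}-e^{\theta y_0})_+ .
\]
We compute the drift of $F=X\psi(Y)$ in three cases.

Outside $B$, all queues are at least $r$. Hence $Y,Y^+\le y_0$ and $F=F^+=0$. Also $U_\Sigma=0$.

On $B\cap\{X=0\}$, either $Q_k<r$ or queue $k$ receives no arrivals. In both cases $X^+=0$, so again $F=F^+=0$.

On $B\cap\{X>0\}$, the batch joins a queue $J\ne k$ with $Q_J<r$. Thus $X^+\le X$ and $U_k=0$. The $J$th term of $Y$ stays positive, so it changes by exactly $S_J-A-U_J$. Each other term increases by at most $S_n-U_n$. Therefore
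\[
Y^++U_\Sigma\le\widetilde Y:=Y+\sum_{n\ne k}S_n-A .
\]
If $U_\Sigma>0$, some queue other than $k$ ends the slot empty, so $Y^+\ge r\ge y_0$. It follows that $\psi(Y^+)+\theta e^{\theta r}U_\Sigma\le\psi(\widetilde Y)$. By the choice of $\theta$,
\[
\E[\psi(\widetilde Y)\mid Q]\le\E[e^{\theta\widetilde Y}\mid Q]=e^{\theta Y}\le\psi(Y)+e^{\theta y_0}.
\]

The three cases together give
\[
0=\E[F^+-F]\le e^{\theta y_0}\E[X;B]-\theta e^{\theta r}\E[XU_\Sigma].
\]
By Lemma~\ref{lem:basic}(b), $\E[XU_\Sigma]\le Ce^{-\theta r}$. Hence $\E[Q_kU_\Sigma]\le(r+b)\epsilon+Ce^{-\underline\theta r}$, and we sum over $k$.

\emph{Lower bound.} Taking $\ell=\min\{r,1/(2C_0\epsilon)\}$ in \eqref{eq:cube} gives
\begin{equation}\label{eq:low1}
\min\{\epsilon r,1\}\le C(\Phi+\epsilon).
\end{equation}
For the exponential term, choose $n$ with $\theta:=\theta_{\{n\}}=\overline\theta$. Run the stationary chain over all integer times. Put $W_{s,t}=\sum_{v=s}^t(S_n(v)-A(v))$ and
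\[
E_{s,t}=\{1\le W_{s,v}<r\text{ for }s\le v<t,\ \ W_{s,t}\ge r\}.
\]
On this event $r\le W_{s,t}<r+b$. We need three facts.

(i) If $Q_n(s)<r$ and $E_{s,t}$ occurs, then $U_n(t)\ge1$. Indeed, $Q_n(v+1)\le(Q_n(v)+A(v)-S_n(v))_+$. By induction, $Q_n(v)\le r-1-W_{s,v-1}$ for $s\le v\le t$, where $W_{s,s-1}=0$. So $U_n(t)\ge W_{s,t}-r+1\ge1$.

(ii) For fixed $t$, at most $b$ of the events $E_{s,t}$ occur. If two occur, with $s<s'$, then $W_{s,t}-W_{s',t}=W_{s,s'-1}\ge1$. So the corresponding sums are distinct integers in $[r,r+b)$.

(iii) There is a constant $K$ with $\sum_{0\le m\le Kr}\PP(E_{0,m})\ge ce^{-\theta r}$. To prove this, tilt the law of each step by $e^{\theta(S_n-A)}$. The function $\varphi(z)=\E e^{z(S_n-A)}$ satisfies $\varphi(0)=\varphi(\theta)=1$ and $\varphi''\ge c$ on $[0,\theta]$. So the tilted mean $\gamma=\varphi'(\theta)$ is at least a positive constant. By Hoeffding's inequality and a union bound, there is a constant integer $j_0$ such that, with tilted probability at least $1/2$, the sum of the first $j$ steps is at least $\gamma j/2-j_0+1$ for every $j$. Require $j_0$ initial steps to be at least $1$, and this event to hold for the steps that follow. Then, with tilted probability at least $c$, the walk stays positive and reaches $r$ within $Kr$ steps. On $E_{0,m}$ the likelihood ratio of the original law to the tilted law is at least $e^{-\theta(r+b)}$. This proves (iii).

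Since $T(t-m)\le T(t)+Nbm$, facts (i) and (ii) give
\[
\sum_{0\le m\le Kr}T(t-m)\,\ind(Q_n(t-m)<r)\,\ind(E_{t-m,t})\le b\,(T(t)+Cr)\,U_n(t).
\]
The event $E_{t-m,t}$ is independent of $Q(t-m)$. Taking expectations and using (iii),
\[
e^{-\theta r}\E[T;Q_n<r]\le C(\Phi+\epsilon r).
\]
With Lemma~\ref{lem:test}(b), this gives $e^{-\theta r}\le C(\Phi+\epsilon r)$. The left side is at most $1$, so $\epsilon r$ can be replaced by $\min\{\epsilon r,1\}$. By \eqref{eq:low1}, $e^{-\theta r}\le C(\Phi+\epsilon)$. Adding this to \eqref{eq:low1} proves the lower bound. \qed

\section{Conclusion}

In the model studied here, with uniformly integrable second moments, JBT is heavy-traffic delay optimal exactly when its threshold diverges and is $o(1/\epsilon)$. For bounded arrivals and services, a logarithmic threshold is needed only for the stronger goal of an additive gap of the smallest order.

Three questions remain open. For $N\ge3$ the two exponents in Theorem~\ref{thm:gap} differ, so we have not identified the critical coefficient of $\log(1/\epsilon)$. When $\epsilon r$ has a finite positive limit, we prove suboptimality but do not compute the limiting delay. For heterogeneous servers and constant $r$, our formula gives a weighted sum of the mean queue lengths and not their plain sum.

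\begin{thebibliography}{99}
\bibitem{bw} S. L. Bell and R. J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy. \emph{Ann. Appl. Probab.}, 11:608--649, 2001.
\bibitem{es} A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. \emph{Queueing Systems}, 72:311--359, 2012.
\bibitem{fs} G. J. Foschini and J. Salz. A basic dynamic routing problem and diffusion. \emph{IEEE Trans. Commun.}, 26:320--327, 1978.
\bibitem{gw} V. Gupta and N. Walton. Load balancing in the nondegenerate slowdown regime. \emph{Oper. Res.}, 67:281--294, 2019.
\bibitem{hvm} D. Hurtado-Lange, S. M. Varma and S. T. Maguluri. Logarithmic heavy traffic error bounds in generalized switch and load balancing systems. arXiv:2003.07821.
\bibitem{kl} F. P. Kelly and C. N. Laws. Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling. \emph{Queueing Systems}, 13:47--86, 1993.
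\bibitem{lu} Y. Lu, Q. Xie, G. Kliot, A. Geller, J. R. Larus and A. Greenberg. Join-Idle-Queue: a novel load balancing algorithm for dynamically scalable web services. \emph{Perform. Eval.}, 68:1056--1071, 2011.
\bibitem{ms} S. T. Maguluri and R. Srikant. Heavy traffic queue length behavior in a switch under the MaxWeight algorithm. \emph{Stochastic Systems}, 6:211--250, 2016.
\bibitem{mt} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Second edition, Cambridge University Press, 2009.
\bibitem{rw} M. I. Reiman and R. J. Williams. A boundary property of semimartingale reflecting Brownian motions. \emph{Probab. Theory Related Fields}, 77:87--97, 1988.
\bibitem{stolyar} A. L. Stolyar. Pull-based load distribution in large-scale heterogeneous service systems. \emph{Queueing Systems}, 80:341--361, 2015.
\bibitem{tw} Y.-C. Teh and A. R. Ward. Critical thresholds for dynamic routing in queueing networks. \emph{Queueing Systems}, 42:297--316, 2002.
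\bibitem{you} W. You. Routing information and stationary limits in many-server load balancing. arXiv:2611.19766, 2026.
\bibitem{flex} X. Zhou, J. Tan and N. Shroff. Flexible load balancing with multi-dimensional state-space collapse: throughput and heavy-traffic delay optimality. \emph{Perform. Eval.}, 127--128, 2018.
\bibitem{zts} X. Zhou, J. Tan and N. Shroff. Heavy-traffic delay optimality in pull-based load balancing systems: necessary and sufficient conditions. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 2(3), 2018. arXiv:1808.06911.
\bibitem{design} X. Zhou, F. Wu, J. Tan, Y. Sun and N. Shroff. Designing low-complexity heavy-traffic delay-optimal load balancing schemes: theory to algorithms. \emph{Proc. ACM Meas. Anal. Comput. Syst.}, 1(2), 2017.
\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

We use the Foster--Lyapunov criterion in the following form \cite[Chapters 11 and 14]{mt}. Consider a countable chain with a state that is accessible from every state. Suppose that $W,f\ge0$, that $f$ has finite sublevel sets, and that the conditional drift of $W$ is at most $K-f$. Then there is a unique stationary distribution, and under it $\E f\le K$.

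(a) The empty state is accessible through draining slots. Since $\pi$ is either $p$ or $p$ conditioned on the queues below $r$, we have $\pi\cdot Q\le p\cdot Q$. For $W=\|Q\|_2^2$, the inequality $W^+\le\|Q+\xi\|_2^2$ gives
\[
\E[W^+-W\mid Q]\le-2\epsilon\,p\cdot Q+C .
\]
This proves existence, uniqueness and $\E T\le C/\epsilon$. The zero drift of $T$ gives $\E U_\Sigma=\epsilon$. With finite support, $|W^+-W|\le C(1+T)$. The drift of $W^2$ is then at most
\[
-c\epsilon T^3+C(1+T^2)\le-\tfrac c2\epsilon T^3+C'\epsilon^{-2},
\]
which proves the third moment bound.

(b) Let $X=(Q_n-r)_+$. Then $(X^+)^2\le(X+\xi_n)^2$, so
\[
0\le2\E[X(\lambda\pi_n-\mu_n)]+\E\xi_n^2 .
\]
When $X>0$, the factor $\lambda\pi_n-\mu_n$ equals $-\mu_n$ on $B$ and $-\epsilon p_n$ outside $B$. Hence $2\mu_n\E[X;B]\le\E V^2\le C$.

(c) The zero drift of $T^2$ gives
\[
\epsilon\E T=\Phi+\tfrac12\E(\xi_\Sigma+U_\Sigma)^2 .
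\]
So $\Phi\le C$, and the last term differs from $\zeta_\epsilon/2$ by at most $2\omega$. Finally, $\omega\le K\epsilon+\E[V^2;V>K]$ for every $K$. This gives both assertions about $\omega$. \qed

\section{Proof of Lemma \ref{lem:small}}\label{app:small}

(a) Let $g$ be as in \eqref{eq:g}. Since $g$ is $1$-Lipschitz,
\[
g(T^+)-g(T)\ge g'(T)\xi_\Sigma+R(T,\xi_\Sigma)-U_\Sigma .
\]
The first term has nonnegative mean, and $\xi_\Sigma\le-1$ in a draining slot. By \eqref{eq:R}, $0\ge(c/\ell)\PP(T\le\ell)-\epsilon$. The same argument applies to $Q_n$, except that the first term has mean at least $-\lambda\PP(B)$.

(b) Suppose that $Q_n(0)\le K$ and that slots $0,\dots,K$ are draining. Then $U_n(K)\ge1$ and $T(0)\le T(K)+NbK$. The draining event is independent of $Q(0)$ and has probability at least $c^{K+1}$. By stationarity,
\[
c^{K+1}\E[T^m;Q_n\le K]\le\E[(T+NbK)^mU_n],
\]
as required. \qed

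\section{Proof of Lemma \ref{lem:test}}\label{app:test}

Let $\Gamma=\E[\xi\xi^\top]$ under random routing, that is,
\[
\Gamma=\sigma_\epsilon^2\diag(p_n)+\lambda^2\big(\diag(p_n)-pp^\top\big)+\diag(\nu_n^2)+\epsilon^2pp^\top .
\]
All four terms are positive semidefinite, and $\sigma_\epsilon^2\ge\lambda^2\PP(A=0)$. So the eigenvalues of $\Gamma$ lie in $[c,C]$. Also $\one^\top\Gamma\one=\zeta_\epsilon$.

We begin with an expansion. Let $f$ be a $C^2$ function on $\mathbb R_+^N$ with Lipschitz Hessian. Suppose that $f$, $\nabla f$ and $\nabla^2f$ are bounded and vanish outside a set $\mathcal O$. With $x=Q/\ell$, we claim that
\begin{equation}\label{eq:taylor}
\E[\nabla f(x)\cdot(d-\epsilon p)]+\frac1{2\ell}\E\tr(\Gamma\nabla^2f(x))\le\frac C\ell\big(\PP(H,x\in\mathcal O)+\mathcal E\big).
\end{equation}
Here $C$ depends on $f$ only through these bounds and the Lipschitz constant, and
\[
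\mathcal E=\omega+\E\big[V^2\min\{1,V/\ell\};\ x\in\mathcal O\text{ or }x^+\in\mathcal O\big].
\]
To prove it, expand $\ell(f(x^+)-f(x))$, which has mean zero, to second order. The remainder is at most $C\ell^{-1}V^2\min\{1,V/\ell\}$, and vanishes unless $x$ or $x^+$ is in $\mathcal O$. Replacing $\xi+U$ by $\xi$ in the quadratic term costs at most $CVU_\Sigma/\ell$. Finally, $\E[\xi\xi^\top\mid Q]$ is bounded and equals $\Gamma$ outside $H$. This proves \eqref{eq:taylor}.

By uniform integrability, $\mathcal E\to0$ as $\epsilon\to0$ and $\ell\to\infty$, uniformly in $r$. With finite support, stationarity gives $\mathcal E\le C(\epsilon+\PP(x\in\mathcal O)/\ell)$.

(a) Put $\gamma=\one_I^\top\Gamma\one_I$. Since $|I|\ge2$, there is a vector $w$ supported on $I$ with
\[
w^\top\Gamma\one_I=0,\qquad w^\top\Gamma w=10\gamma .
\]
It satisfies $\|w\|_2\le C$. With $z=\one_I\cdot x$, define
\[
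f(x)=(w\cdot x)^2(1-z)_+^3-(1-z)_+^5,\qquad\mathcal O=\{z<1\}.
\]
On the orthant $|w\cdot x|\le Cz$. So $f$ has the required regularity, uniformly in $\epsilon$, and $\|\nabla f-5\one_I\|_\infty\le Cz$ on $\mathcal O$. By the choice of $w$,
\[
\tr(\Gamma\nabla^2f)=20\gamma(1-z)_+^3+6\gamma(w\cdot x)^2(1-z)_+-20\gamma(1-z)_+^3\ge0 .
\]
Substituting these facts into \eqref{eq:taylor} proves (a).

(b) Take $\ell=1/\epsilon$ and $z=\one\cdot x=\epsilon T$. By Lemmas~\ref{lem:basic}(a) and~\ref{lem:small}(a), there is a constant $\delta\in(0,1/2)$ with $\PP(2\delta\le z\le1/\delta)\ge1/2$. Let
\[
w=\frac{(\Gamma\one)_n}{\zeta_\epsilon}\one-e_n .
\]
Then $w^\top\Gamma\one=0$ and $\|w\|_2\le C$. Two coordinates of $w$ differ by $1$, so $w^\top\Gamma w\ge c$. Define
\[
\phi(z)=(z-\delta)(2/\delta-z),\qquad\rho=\phi_+^3,\qquad f(x)=\rho(z)e^{Kw\cdot x},
\]
with $\mathcal O=\{\delta<z<2/\delta\}$. Direct calculation gives
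\[
\tfrac12\tr(\Gamma\nabla^2f)-p\cdot\nabla f=e^{Kw\cdot x}\Big(\frac{\zeta_\epsilon}2\rho''-\rho'+\Big(\frac{K^2}2w^\top\Gamma w-Kw\cdot p\Big)\rho\Big).
\]
On $(\delta,2/\delta)$ we have $\frac{\zeta_\epsilon}2\rho''-\rho'=\phi\,(3\zeta_\epsilon\phi'^2+O(\phi))$. This is nonnegative near both endpoints, so it is at least $-C\rho$ throughout. For a large enough constant $K$, the last display is therefore at least $f$. Also $\E f(x)\ge c$. Dividing \eqref{eq:taylor} by $\epsilon$ gives
\begin{equation}\label{eq:barrier}
c+\epsilon^{-1}\E[\nabla f\cdot d]\le C\big(\PP(B,\epsilon T>\delta)+\mathcal E\big).
\end{equation}
Since $\one\cdot(\pi-p)=0$, we have $\nabla f\cdot(\pi-p)=Kf\,(p_n-\pi_n)$. This is nonnegative when $Q_n\ge r$. Moreover $f+\|\nabla f\|_\infty\le Cz$, because $f$ vanishes for $z\le\delta$. Hence
\[
\nabla f\cdot d\ge-C\epsilon T\big(\ind(Q_n<r)+u_\Sigma\big).
\]
By Lemma~\ref{lem:basic}(b), $\PP(B,\epsilon T>\delta)\le\epsilon\E[T;B]/\delta\le C\epsilon r$. Insert these two bounds into \eqref{eq:barrier}. Since $\mathcal E\to0$ uniformly in $r$, part (b) follows for small $\epsilon_0$. \qed

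\end{document}
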